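# Discovering a Sound and Complete Workflow Model Is Σ₂ᵖ-Complete, Even with a Single Schema

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Exact Process Discovery problem of Greco, Guzzo, Pontieri and Saccà asks whether a log can be modelled by at most $m$ workflow schemata with prescribed completeness and soundness. They state that it is polynomial for $m=1$ and NP-complete in general. We determine its complexity when perfect completeness and soundness are required, reading the fork and join constraints as bounds on the degrees in an instance. The problem is $\Sigma_2^p$-complete for every fixed $m\ge1$, even if no trace repeats an activity and all traces begin with the same activity. This holds whether soundness counts instances or traces. If traces may begin with different activities, the classification extends to every fixed positive rational completeness threshold. For soundness counted on traces, it then also extends to every fixed rational tolerance below 1.

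**Keywords:** Process Mining, Workflow Schema, Polynomial Hierarchy.

## 1 Introduction and Overview of the Results

Process mining builds a model of a process from a log of its executions. The model should be *complete*, admitting the recorded executions, and *sound*, admitting no others.

Take a log with the two traces `abdef` and `acdgf`. The graph joining consecutive activities is complete, but it also admits `abdgf`. A designer can remove this trace by using two graphs, one for each recorded trace. She can also keep one graph, add arcs from `b` to `e` and from `c` to `g`, and make `e` and `g` wait for two predecessors. Even for a single graph, then, the right arcs need not be apparent from the log.

Greco, Guzzo, Pontieri and Saccà [4] formalized this search as *Exact Process Discovery* (EPD), where the model is a union of at most $m$ schemata. Their Theorem 1 states that EPD is polynomial if $m\le1$ or $m$ is at least the number of traces, and NP-complete otherwise. The journal version [5], which uses and/or/xor constraints and counts traces rather than instances, establishes NP-hardness. Later complexity studies concern discovery under precedence constraints [3] and the covering of linear orders by posets [6]. We know of no lower bound for EPD beyond NP-hardness, and of none for a single schema.

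EPD is also an *inverse problem*: a set of solutions is given, and a description having exactly these solutions is sought. Kavvadias and Sideri [7] proved that inverse 3-satisfiability is coNP-complete. Chen [1] developed the general theory and exhibited a $\Sigma_2^p$-complete inverse problem. From this work we borrow the idea of listing solutions that force certain constraints, so that any further solution encodes a satisfying assignment. Encoding assignments by constrained paths in a layered graph goes back at least to [2].

In this paper we raise the lower bound for EPD to the second level of the polynomial hierarchy, and show that it holds for each fixed $m$.

- In Section 2, we fix the framework and state the results. Under the semantics given there, the polynomial bound for $m=1$ in [4] fails unless P = NP, and membership in NP fails unless NP = coNP. Theorem 1 of [4] is stated without proof.
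- In Section 3, we encode a quantified Boolean formula in a log, and show that a single schema generates the log if the formula is true.
- In Section 4, we prove the converse. The short traces of the log force most of the structure of any sound and complete schema, and the arcs leaving one remaining activity yield an assignment to the existential variables.
- In Section 5, we treat several schemata, partial completeness and partial soundness. We also show that a positive tolerance on the fraction of *instances* is easily met on logs with a long trace.

## 2 Formal Framework

### 2.1 Workflow Schemata

Following [4], a *schema* $W$ has a finite set $A$ of activities, a start $a_0\in A$, final activities $F\subseteq A$, and arcs $E\subseteq(A\setminus F)\times(A\setminus\{a_0\})$. Its local constraints are integers satisfying

- $1\le \mathrm{IN}(x)\le \mathrm{indeg}(x)$ for $x\ne a_0$;
- $1\le \mathrm{OUT}_{\min}(x)\le \mathrm{OUT}_{\max}(x)\le \mathrm{outdeg}(x)$ for $x\notin F$.

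The remaining values are 0. Satisfaction of these constraints is described in words in [4]. Throughout, we evaluate them on the arcs of the instance itself.

**Definition 1.** An *instance* of $W$ is a connected subgraph that contains $a_0$ and a final activity, and in which every node $x$ has in-degree at least $\mathrm{IN}(x)$ and out-degree between $\mathrm{OUT}_{\min}(x)$ and $\mathrm{OUT}_{\max}(x)$. A *trace* of $W$ is a topological sort of an instance. A *disjunctive schema* $\mathcal W$ is a set of schemata. Its instances and traces are those of its members, and $T(\mathcal W)$ denotes its set of traces. □

We use three elementary facts.

- Every trace begins with the start and ends with a final activity.
- An acyclic subgraph that contains the start and obeys the degree bounds is an instance, since its only source is the start and its sinks are final.
- Let $A'$ be the union of the node sets of some instances. The *restriction* of $W$ to $A'$ keeps the induced arcs and the bounds, lowering $\mathrm{OUT}_{\max}$ to the new out-degree where necessary. It is a schema, and its instances are the instances of $W$ inside $A'$.

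### 2.2 The Discovery Problem and Its Complexity

A *log* $L$ is an explicitly listed finite set of words, also called traces. The schemata sought for $L$ use activities occurring in $L$. We say that $\mathcal W$ *covers* the traces in $L\cap T(\mathcal W)$. An instance is *witnessed* if one of its topological sorts is in $L$.

**Definition 2.** The *completeness* of $\mathcal W$ is the fraction of $L$ that it covers. Its *instance soundness* is the fraction of its instances that are not witnessed. Its *trace soundness* is $|T(\mathcal W)\setminus L|/|T(\mathcal W)|$. □

Instance soundness is the measure of [4], and trace soundness counts traces as in [5]. For both we follow the convention of [4] that 0 is the best value.

**Definition 3.** The problem $\mathrm{EPD}(\sigma,\alpha,m)$ asks whether a given log has a disjunctive schema with at most $m$ members, completeness at least $\sigma$ and instance soundness at most $\alpha$. The problem $\mathrm{EPD}^{\rm tr}(\sigma,\alpha,m)$ uses trace soundness instead. □

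All reductions below are deterministic polynomial-time many-one reductions.

**Theorem 1.** *For every fixed $m\ge1$, both $\mathrm{EPD}(1,0,m)$ and $\mathrm{EPD}^{\rm tr}(1,0,m)$ are $\Sigma_2^p$-complete. Hardness holds for logs whose traces are repetition-free and have a common first activity.*

**Theorem 2.** *Fix $m\ge1$ and rationals $0<\sigma\le1$ and $0\le\alpha<1$. On logs whose traces may have different first activities, $\mathrm{EPD}(\sigma,0,m)$ and $\mathrm{EPD}^{\rm tr}(\sigma,\alpha,m)$ are $\Sigma_2^p$-complete.*

The *Minimal Process Discovery* problem of [4] minimizes the soundness value for given $\sigma$ and $m$. Theorem 1 also strengthens its hardness.

**Corollary 1.** *Fix $m\ge1$ and $\sigma=1$. Unless $\Sigma_2^p=\mathrm P^{\rm NP}$, no polynomial-time algorithm with an NP oracle finds a solution of Minimal Process Discovery within any finite factor of the optimum.*

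*Proof.* When the optimum is 0, such an algorithm returns a solution of value 0. An NP oracle suffices to check completeness 1 and soundness 0, so we could decide $\mathrm{EPD}(1,0,m)$. □

The upper bounds are straightforward.

*Proof of membership in Theorems 1 and 2.* Guess the schemata, a set $L'\subseteq L$ with $|L'|\ge\sigma|L|$, and an instance for each trace in $L'$. For instance soundness 0, check universally that every subgraph that is an instance is witnessed.

For trace soundness, also guess a set $Z$ of at most $\frac{\alpha}{1-\alpha}|L'|$ repetition-free words. Check universally that every topological sort of every instance lies in $L\cup Z$. All these objects have polynomial size, and each individual check takes polynomial time. □

The next notions let us handle both measures at once.

**Definition 4.** A schema or disjunctive schema *generates* $L$ if its graphs are acyclic and its set of traces is $L$. It is *tight* for $L$ if it covers $L$ and all its acyclic instances are witnessed. □

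Generating $L$ implies completeness 1 and soundness 0 in both measures. Completeness 1 and soundness 0 in either measure imply tightness.

## 3 Encoding a Formula in a Log

Let $\varphi=C_1\wedge\dots\wedge C_q$ be a CNF formula with nonempty clauses, whose variables $v_1,\dots,v_n$ are divided into *existential* and *universal* ones. Let $\Phi$ be the statement that some assignment $\eta$ to the existential variables has no extension satisfying $\varphi$. Deciding $\Phi$ is $\Sigma_2^p$-complete [8, 9].

By adding a variable and a clause, we may assume that $v_1$ is universal, $C_1=v_1\vee\neg v_1$, and $q\ge2$. The literal asserting $v_i=b$ is written $\ell=(i,b)$.

This section and the next prove the following.

**Theorem 3.** *From $\Phi$ one can compute in polynomial time a log $L_\Phi$ of repetition-free traces, with common first and last activities, such that:*

1. *if $\Phi$ is true, a single schema generates $L_\Phi$;*
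2. *if $\Phi$ is false, no single schema is tight for $L_\Phi$.*

### 3.1 The Core Graph

We build a directed graph $H$ with node set $X$. Some arcs are designated *side arcs*, and all others are *main arcs*.

**Blocks.** Each literal $\ell$ has a *branch* $B_\ell$ of weight $q+2$, which is a path
$$p_\ell^0\to p_\ell^1\to\dots\to p_\ell^{q+1}.$$
Each existential variable $v_i$ has a *switch* $S_i$ of weight 4, which is a path
$$w_i\to c_i\to u_{i,0}\to c_i'\to u_{i,1}$$
together with side arcs $w_i\to u_{i,0}$ and $w_i\to u_{i,1}$.

Branches and switches are called *blocks*. List them as $Q_1,\dots,Q_t$ by increasing variable index, putting $S_i$ before the two branches of $v_i$. Let $\kappa_j$ be the weight of $Q_j$. Let $\lambda-2$ be the total number of nodes in blocks, and put $r=(t+1)\lambda$.

**Chains.** Add the paths
$$h_1\to h_2\to h_3,\qquad d_1\to\dots\to d_{t\lambda},\qquad e_1\to\dots\to e_r,$$
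and the arcs $h_3\to d_1$ and $h_3\to e_1$. For each $j$, add an arc from $d_{j\lambda}$ to the first node of $Q_j$, and an arc from the last node of $Q_j$ to $e_{j\lambda+\kappa_j+1}$.

**Assignments.** If $v_i$ is universal, the *entrance* of $(i,b)$ is $p^0_{i,b}$. If $v_i$ is existential, the entrance is $u_{i,b}$, and we add the arc $u_{i,b}\to p^0_{i,b}$. Add arcs from $e_1$ to both entrances of $v_1$. For $i<n$, add arcs from each $p^{q+1}_{i,b}$ to both entrances of $v_{i+1}$.

**Clauses.** For each $s$ and each $\ell\in C_s$, add a *clause node* $o^s_\ell$ and a side arc $p^s_\ell\to o^s_\ell$. Add all main arcs of the forms
$$p^{q+1}_{n,b}\to o^1_\ell,\qquad o^s_\ell\to o^{s+1}_{\ell'},\qquad o^q_\ell\to e_{\rho+2}.$$
Here $\rho$ is $n(q+2)$ plus the number of existential variables, so $\rho+2\le\lambda\le r$.

The graph $H$ is acyclic. A topological order lists the $h$-chain, the $d$-chain, $e_1$, the blocks in order, the clause nodes, and $e_2,\dots,e_r$.

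The *forks* are $h_1$, $h_3$, the nodes $w_i$, and the nodes $p^s_\ell$ with $\ell\in C_s$. Every fork has at most one predecessor in $H$.

### 3.2 The Intended Schemata and the Log

For an assignment $\eta$ to the existential variables, let $P_\eta$ consist of the $d$-chain, the $e$-chain, and all block nodes other than the nodes $u_{i,1-\eta(i)}$. Thus $|Q_j\cap P_\eta|=\kappa_j$.

The schema $W_\eta$ has activities $X\cup\{a,k,z,z',g,f\}$, start $a$, and the single final activity $f$. Its arcs are those of $H$, together with arcs

- from $a$ to $k$, $z$, $z'$ and every node of $X$;
- from $k$ to every node of $X$;
- from $h_1$ and $h_3$ to $g$, and from $g$ to every node of $P_\eta$;
- to $f$ from every activity other than $g$ and $f$.

This graph is acyclic. The local constraints are as follows.

| Activity | IN | OUT$_{\min}$ | OUT$_{\max}$ |
|---|---|---|---|
| $a$ | 0 | 1 | 2 |
| $k$ | 1 | 1 | 3 |
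| $z,z'$ | 1 | 1 | 1 |
| forks | 2 | 1 | 2 |
| other nodes of $X$ | 2 | 1 | 1 |
| $g$ | 2 | $r$ | $r$ |
| $f$ | 1 | 0 | 0 |

Instances and traces of $W_\eta$ that avoid $g$ are called *short*. They do not depend on $\eta$.

**Definition 5.** The log $L_\Phi$ consists of all short traces and the *long traces*
$$\tau_0=a\,k\,h_1h_2h_3\,g\;e_1\cdots e_r\,f,$$
$$\tau_j=a\,k\,h_1h_2h_3\,g\;d_1\cdots d_{j\lambda}\;Q_j\;e_{j\lambda+\kappa_j+1}\cdots e_r\,f\qquad(1\le j\le t),$$
where $Q_j$ is written in path order. □

**Lemma 1.** *The log $L_\Phi$ is computable in polynomial time. It contains:*

- *$af$, $akf$, $azf$, $az'f$, and $akxf$ for every $x\in X$;*
- *$akxyf$ for every arc $x\to y$ of $H$, and $akxyy'f$ for every path $x\to y\to y'$ of $H$;*
- *$a\,k\,p^s_\ell\,p^{s+1}_\ell\,o^s_\ell\,f$ whenever $\ell\in C_s$.*

*Moreover:*

- **(N1)** *Every trace contains $f$, every trace meeting $X$ contains $k$, and no trace contains all of $k,z,z'$.*
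- **(N2)** *A short trace with exactly two nodes of $X$ has the form $akxyf$, with $x\to y$ in $H$.*
- **(N3)** *The nodes of $X$ in a short trace are never exactly four consecutive nodes of the $d$-chain, or exactly $\{w_i,c_i,u_{i,0},u_{i,1}\}$.*

*Proof.* The first four traces come from paths. For the others, let $a$ send arcs to $k$ and to the first node of $X$ in the trace. Let $k$ send an arc to each node of $X$ in the trace, add the indicated arcs of $H$, and join the sinks to $f$. In the last item, both arcs of $H$ leave $p^s_\ell$.

Now let $Y$ be the set of nodes of $X$ in a short instance. If $Y=\emptyset$, the instance has at most five nodes. Otherwise, the first node of $Y$ in any topological sort needs arcs from both $a$ and $k$. The two arcs of $a$ therefore go to $k$ and to that node. Properties (N1) and (N2) follow, since $a$ is the only predecessor of $k$, $z$ and $z'$.

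At most four arcs enter $Y$ from $\{a,k\}$, so the instance has at least $2|Y|-4$ arcs of $H$. Four consecutive nodes of the $d$-chain induce only three such arcs. The set $\{w_i,c_i,u_{i,0},u_{i,1}\}$ induces four, but three of them leave $w_i$, which may send only two. This proves (N3).

Each fork in $Y$ needs an arc from $a$ or $k$, so $Y$ contains at most four forks. Hence $2|Y|-4\le|Y|+4$, that is, $|Y|\le8$. Short instances thus have bounded size and can be enumerated in polynomial time. □

### 3.3 The Long Instances

**Lemma 2.** *If no extension of $\eta$ satisfies $\varphi$, then $W_\eta$ generates $L_\Phi$.*

*Proof.* To obtain an instance for a long trace, take the arcs
$$a\to k,\quad a\to h_1,\quad k\to h_1,h_2,h_3,\quad h_1\to h_2\to h_3,\quad h_1\to g,\quad h_3\to g.$$
Add the path from $h_3$ through the nodes that follow $g$ in the trace. Exactly $r$ of these nodes are in $P_\eta$, and we add an arc from $g$ to each of them. If the trace contains $S_i$, add the side arc into $u_{i,1-\eta(i)}$. All degree bounds then hold.

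Conversely, let $I$ be an instance containing $g$. We show that its only topological sort is a long trace.

The instance contains $h_1\to g$ and $h_3\to g$. The only predecessors of $h_1$ are $a$ and $k$, so the two arcs of $a$ go to $k$ and $h_1$. Then $h_3$ needs arcs from $k$ and $h_2$, and $h_2$ needs arcs from $k$ and $h_1$. Neither $a$ nor $k$ can send another arc.

Let $Y$ be the set of nodes of $I$ in $X\setminus\{h_1,h_2,h_3\}$. These nodes receive arcs only from $g$ and along $H$. Since $g$ sends $r$ arcs,
$$|Y\cap P_\eta|\ge r.\tag{1}$$

*The set $Y$ is essentially a path.* Every node sends at most one main arc in $I$. Indeed, $h_3$ spends one of its two arcs on $g$, and every other fork has only one outgoing main arc in $H$.

Call a node of $Y$ *irregular* if it receives no main arc. No node has two incoming side arcs, so an irregular node receives a side arc and an arc from $g$. It must therefore be some $u_{i,\eta(i)}$. If there is no irregular node, following main arcs backwards always leads to $h_3$. In that case $Y$ is the node set of a path $R$ of main arcs of $I$, starting at a successor of $h_3$.

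Suppose instead that $u=u_{i,\eta(i)}$ is irregular, so that $w_i\to u$ is in $I$. Going backwards from $w_i$ shows that the main path from $h_3$ runs along the $d$-chain into $w_i$. Hence $i$ is unique. The set $Y$ lies on the main paths from $h_3$ and from $u$, and it meets no block before $S_i$.

Consequently, the node $\bar u=u_{i,1-\eta(i)}$ can be in $Y$ only if it receives both its side arc and the main arc from its predecessor in $S_i$. As $w_i$ sends at most two arcs, $c_i$ and $\bar u$ are not both in $Y$. If $\eta(i)=1$, this excludes $\bar u=u_{i,0}$, which needs $c_i$, and hence also excludes $c_i'$. For either value of $\eta(i)$, the main path from $h_3$ stops at $w_i$ or $c_i$, and
$$\{c_i,c_i',u_{i,1}\}\not\subseteq Y.\tag{2}$$
In this case, let $R$ follow the $d$-chain to $w_i$, take the side arc to $u$, and continue along the main path from $u$. Then $Y$ consists of the nodes of $R$ and possibly $c_i$.

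*The path $R$ is listed in the log.* At most $t\lambda+(\lambda-2)+1<r$ nodes of $P_\eta$ lie outside $\{e_2,\dots,e_r\}$. By (1), $R$ enters this set. It can do so in three ways.

*Case 1: from $e_1$.* Then $R$ starts at $e_1$, and (1) gives $R=e_1\cdots e_r$, as in $\tau_0$.

*Case 2: from the last node of a block $Q_j$.* Suppose that $R$ does not begin with $d_1\cdots d_{j\lambda}$. Then at most $(j-1)\lambda+1$ of its nodes precede the first block that it meets, so
$$|Y|\le (j-1)\lambda+1+(\lambda-2)+(r-j\lambda-\kappa_j)<r,$$
contrary to (1).

So $R$ begins with $d_1\cdots d_{j\lambda}$. Since $Q_j$ cannot be reached from later nodes of the $d$-chain or from later blocks, it is the only block on $R$. By (1), $Y$ contains all of $e_{j\lambda+\kappa_j+1},\dots,e_r$ and all $\kappa_j$ nodes of $Q_j\cap P_\eta$. It also contains the last node of $Q_j$. By (2), there is no irregular node. Hence $R$ uses only main arcs and is the path listed in $\tau_j$.

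*Case 3: from a clause node.* Then $R$ contains exactly one node $o^s_\ell$ for each $s$. A path meets at most one branch of each variable, so each of these nodes has just one predecessor in $Y$ along a main arc. Clause nodes are not in $P_\eta$. Each of them therefore receives its side arc, and the corresponding $p^s_\ell$ lies on $R$.

For $s=1$, this shows that $R$ meets a branch of $v_1$. Hence $R$ contains no $w_i$, there is no irregular node, and $R$ passes through one branch of every variable. For an existential variable, it enters the branch $B_{i,b}$ from $u_{i,b}$. That node receives one main arc and no side arc, so it lies in $P_\eta$, which means $b=\eta(i)$. The branches on $R$ thus define an extension of $\eta$ satisfying every clause. This case cannot occur.

In Cases 1 and 2, the first node of $R$ needs its arc from $g$, and $e_r$ sends an arc to $f$. Thus $I$ contains the Hamiltonian path $a,k,h_1,h_2,h_3,g,R,f$, and its only topological sort is a long trace. □

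This proves part 1 of Theorem 3.

## 4 Dealing with Arbitrary Schemata

A solution for $L_\Phi$ may choose any arcs, bounds and final activities. We first show that the short traces remove most of this freedom.

**Lemma 3.** *Let $W$ be a schema that is tight for $L_\Phi$. Then:*

1. *$\mathrm{IN}(f)=1$, and every $x\in X$ has $\mathrm{IN}(x)=2$ and $\mathrm{OUT}_{\min}(x)=1$;*
2. *the arcs of $W$ between distinct nodes of $X$ are exactly those of $H$;*
3. *$\mathrm{OUT}_{\max}(a)=2$, $\mathrm{OUT}_{\max}(k)=3$, $\mathrm{OUT}_{\max}(w_i)\le2$ for every switch, and $\mathrm{OUT}_{\max}(p^s_\ell)\ge2$ whenever $\ell\in C_s$.*

*Proof.* We use the traces listed in Lemma 1. All instances constructed below are acyclic, so they must be witnessed.

*Step 1: the activities $a,k,z,z',f$.* The trace $af$ shows that $a$ is the start, $f$ is final, and $\mathrm{IN}(f)=\mathrm{OUT}_{\min}(a)=1$.

Let $y\in\{k,z,z'\}$. The trace $ayf$ gives the arc $a\to y$ and $\mathrm{IN}(y)=1$. If $y$ were final, this arc alone would be an instance, contrary to (N1). So the same trace gives $y\to f$ and $\mathrm{OUT}_{\min}(y)=1$.

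If $\mathrm{OUT}_{\max}(a)\ge3$, the three paths $a\to y\to f$ together form an instance, again contrary to (N1). Hence $\mathrm{OUT}_{\max}(a)\le2$.

*Step 2: single nodes of $X$.* Let $x\in X$, and let $I$ be an instance for $akxf$. Then $\mathrm{IN}(x)\le2$. Moreover, either $x$ is final, or $x\to f$ is an arc and $\mathrm{OUT}_{\min}(x)=1$.

Suppose that $\mathrm{IN}(x)=1$ and that $a\to x$ is an arc of $W$. Then $a\to x$ or $a\to x\to f$ is an instance, contrary to (N1). Hence $I$ contains $k\to x$, and $x$ is of one of two kinds:

- *light*: $\mathrm{IN}(x)=1$, and $a\to x$ is not an arc of $W$;
- *heavy*: $\mathrm{IN}(x)=2$, and $I$ contains $a\to x$, which implies $\mathrm{OUT}_{\max}(a)=2$.

If $x$ were final, deleting $f$ from $I$ would leave an instance, contrary to (N1). So $x\to f$ is an arc and $\mathrm{OUT}_{\min}(x)=1$. When we build instances below, sinks are understood to be joined to $f$.

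*Step 3: $\mathrm{OUT}_{\max}(k)\ge2$.* Suppose that $\mathrm{OUT}_{\max}(k)=1$. In an instance for $akd_4d_5f$, the nodes $d_4,d_5$ receive at most three arcs in total: one from $a$, one from $k$, and $d_4\to d_5$. Hence some $d_j$ with $j\in\{4,5\}$ is light.

In an instance for $akd_{j-1}d_jf$, the only arc of $k$ goes to $d_{j-1}$, whether that node is light or heavy. So $d_{j-1}\to d_j$ is an arc of $W$. Now take an instance for $akd_{j-3}d_{j-2}d_{j-1}f$, and replace its arc $d_{j-1}\to f$ by $d_{j-1}\to d_j\to f$. The result is an instance, contrary to (N3).

*Step 4: every node of $X$ is heavy.* Suppose that $x$ is light. Choose $y\in X\setminus\{x\}$ not adjacent to $x$ in $H$; one of $h_1$ and $d_1$ will do. Take the arcs $a\to k$, $k\to x$ and $k\to y$, together with $a\to y$ if $y$ is heavy. This gives an instance, contrary to (N2). Item 1 follows, as does $\mathrm{OUT}_{\max}(a)=2$.

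*Step 5: the arcs within $X$.* In an instance for $akxyf$, the two arcs of $a$ go to $k$ and $x$. So $y$ needs the arc $x\to y$. Thus $W$ contains $H$.

Conversely, let $x\to y$ be an arc of $W$ between distinct nodes of $X$. Together with $a\to k$, $a\to x$, $k\to x$ and $k\to y$, it gives an instance whose only topological sort is $akxyf$. By (N2), the arc belongs to $H$.

*Step 6: the remaining bounds.* By item 2, an instance for $akd_1d_2d_3f$ needs three arcs from $k$. If $k$ could send four, the path $d_1d_2d_3d_4$ would give an instance, contrary to (N3). So $\mathrm{OUT}_{\max}(k)=3$.

If $\mathrm{OUT}_{\max}(w_i)\ge3$, the arcs
$$a\to k,w_i,\qquad k\to w_i,c_i,u_{i,1},\qquad w_i\to c_i,u_{i,0},u_{i,1},\qquad c_i\to u_{i,0}$$
give an instance, contrary to (N3).

Finally, let $\ell\in C_s$. Since $q\ge2$, the graph $H$ has no arc $p^{s+1}_\ell\to o^s_\ell$. In an instance for $a\,k\,p^s_\ell\,p^{s+1}_\ell\,o^s_\ell\,f$, both $p^{s+1}_\ell$ and $o^s_\ell$ therefore need an arc from $p^s_\ell$. □

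The long traces now constrain the arcs leaving $g$.

**Lemma 4.** *If a schema $W$ is tight for $L_\Phi$, then $\Phi$ is true.*

*Proof.* Consider an instance of $W$ for a long trace. By Lemma 3, the prefix $akh_1h_2h_3$ uses both arcs of $a$ and all three arcs of $k$. Each later node of $X$ therefore receives arcs only from $g$ and along $H$.

In $\tau_0$, every node of the $e$-chain has just one $H$-predecessor in the trace. If $Q_j$ is a branch, the same holds for its nodes in $\tau_j$. Hence $W$ has arcs from $g$ to the whole $e$-chain and to all branch nodes.

Now let $Q_j=S_i$, and suppose that $W$ has no arc from $g$ to $u_{i,0}$ or to $u_{i,1}$. In an instance for $\tau_j$, both nodes then need their side arcs from $w_i$. The node $c_i$ also needs an arc from $w_i$, which contradicts $\mathrm{OUT}_{\max}(w_i)\le2$. We can therefore choose $\eta$ so that $g\to u_{i,\eta(i)}$ is an arc of $W$ for every existential variable $v_i$.

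Suppose that some extension of $\eta$ satisfies $\varphi$, and choose a true literal $\ell_s$ in each clause $C_s$. Let $R$ be the path of $H$ through the entrances and branches of the true literals, followed by $o^1_{\ell_1},\dots,o^q_{\ell_q}$. It has exactly $\rho$ block nodes, and $W$ has an arc from $g$ to each of them.

Take an instance for $\tau_0$. In it, each node of the $e$-chain receives exactly two arcs, one from $g$ and one along $H$. Delete $e_2,\dots,e_{\rho+1}$, and add

- the path from $e_1$ through $R$ to $e_{\rho+2}$;
- arcs from $g$ to the $\rho$ block nodes of $R$;
- the side arcs $p^s_{\ell_s}\to o^s_{\ell_s}$.

Every retained node other than $f$ keeps its degrees. In particular, this holds for $g$, whose bounds we have not needed to determine. The node $f$ keeps its arc from $e_r$, which suffices because $\mathrm{IN}(f)=1$. Every new node has in-degree 2. Its out-degree is 2 if it is some $p^s_{\ell_s}$, and 1 otherwise.

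By Lemma 3, the result is an acyclic instance of $W$. It contains both $g$ and a clause node, which no trace of $L_\Phi$ does. This contradicts tightness. So no extension of $\eta$ satisfies $\varphi$. □

Lemmas 1, 2 and 4 prove Theorem 3, and hence Theorem 1 for $m=1$.

## 5 Varying the Parameters

The auxiliary logs in this section come from standard counting arguments. They depend only on the fixed parameters, so they are constants of the reductions.

### 5.1 Several Schemata

We add traces that occupy $m-1$ schemata, using the fact that a final activity has no outgoing arcs.

**Lemma 5.** *Let $m\ge2$. There are disjoint sets of activities $U,V$ and a log $K$ of words $a\,\theta_i\,x\,y$, where $1\le i<m$, $x\in U$, $y\in V$ and the $\theta_i$ are new activities, such that:*

1. *$K$ is generated by at most $m-1$ schemata;*
2. *if $|\mathcal W|\le m$ and each $x\in U$ is final in at least two members of $\mathcal W$, then the set of traces of $\mathcal W$ of the form $a\,\theta_i\,x\,y$ differs from $K$.*

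*Proof.* Let $|U|=|V|=\nu$. There are $2^{(m-1)\nu^2}$ logs of this form. Each satisfies item 1: for every $\theta_i$ that occurs, take the union of the paths spelled by the words containing it, with all nonzero bounds equal to 1.

For $\mathcal W$ as in item 2, the traces of this form are determined by the following data about each member:

- which of these $2\nu+m$ activities it contains, which is its start, and which are final;
- their bounds, capped at 4;
- the arcs to these activities from $a$ and from the $\theta_i$;
- the arcs from $U$ to $V$.

For fixed $m$, the first three items take $O(\nu)$ bits. Each $x\in U$ is non-final in at most $m-2$ members, so the last item takes at most $(m-2)\nu^2$ bits in total. For large $\nu$, some log does not arise in this way. □

*Proof of hardness in Theorem 1 for $m\ge2$.* Fix $U,V,K$ from Lemma 5. For each $x\in U$, make a copy of $L_\Phi$ in which $a$ is kept, $f$ is renamed $x$, and all other activities are new.

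Let $W^*_\eta$ be obtained by gluing the corresponding copies of $W_\eta$ at $a$, keeping $\mathrm{OUT}_{\min}(a)=1$ and $\mathrm{OUT}_{\max}(a)=2$. Call an instance of $W^*_\eta$ *mixed* if $a$ sends arcs into two different copies. The first node of $X$ in a copy requires both arcs of $a$. A mixed instance therefore contains no copy of a node of $X\cup\{g\}$ and has at most five nodes. In particular, the mixed instances do not depend on $\eta$.

Let $L$ consist of $K$, the copies of $L_\Phi$, and all topological sorts of mixed instances. Its traces are repetition-free and begin with $a$. If $\Phi$ is true, a suitable $W^*_\eta$ and the schemata for $K$ generate $L$.

Suppose that $\Phi$ is false and that some $\mathcal W$ with $|\mathcal W|\le m$ is tight for $L$. A trace of $L$ that uses only activities of one copy belongs to that copy. If one member of $\mathcal W$ covered a whole copy, its restriction would thus be tight for that copy, contrary to Theorem 3.

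Hence, for each $x\in U$, at least two members have a trace ending in $x$, and $x$ is final in both. On the other hand, the only trace of $L$ that can have activity set $\{a,\theta_i,x,y\}$ is $a\,\theta_i\,x\,y$. By tightness, the traces of $\mathcal W$ of this form are exactly $K$. This contradicts Lemma 5. □

### 5.2 Partial Completeness and Soundness

For a log $K$, let $\mathrm{sp}(K)$ be the minimum of $|T(W)\setminus K|$ over single schemata $W$ covering $K$, or $\infty$ if there is none. By Theorem 3, $\mathrm{sp}(L_\Phi)=0$ exactly when $\Phi$ is true.

**Lemma 6.** *Fix $m\ge1$ and a rational $\beta>0$. From $\Phi$ one can compute in polynomial time a log $L^*$, with at least two traces and a common first activity, such that $\Phi$ is true if and only if $\mathrm{sp}(L^*)\le\beta(|L^*|+m-1)$.*

*Proof.* We first find a nonempty log $K$ with $2\beta|K|\le\mathrm{sp}(K)<\infty$. Consider the $\nu^4$ words $ax_1x_2x_3x_4$, where the $x_i$ range over four disjoint sets of size $\nu$. One layered schema covers them all. There are $\binom{\nu^4}{\nu^3}\ge\nu^{\nu^3}$ logs consisting of $\nu^3$ of these words.

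There are only $2^{O(\nu^2)}$ schemata on these activities. A schema with at most $(1+2\beta)\nu^3$ traces covers at most $2^{(1+2\beta)\nu^3}$ such logs. For large $\nu$, some log $K$ is covered by no such schema, as required.

Take $L_\Phi$ and $M$ copies of $K$ on pairwise disjoint sets of activities, and call them the *components*. Form $L^*$ by prefixing all their traces with a new activity $a^*$ and adding traces $a^*y_1,\dots,a^*y_N$ with new activities $y_i$, where
$$N=\frac{M\,\mathrm{sp}(K)}{\beta}-M|K|-|L_\Phi|-(m-1).$$
Choose $M$ as a multiple of the numerator of $\beta$, so that $N$ is an integer. Since $N\ge M|K|-|L_\Phi|-m$, we can take $M=O(|L_\Phi|)$ with $N>0$ and $N(N-1)>M\,\mathrm{sp}(K)$. By construction,
$$\beta(|L^*|+m-1)=M\,\mathrm{sp}(K).$$

If $\Phi$ is true, take an optimal schema for each component. Let $a^*$ send exactly one arc, either to one of their starts or to one of the final activities $y_i$. This schema covers $L^*$ and has exactly $M\,\mathrm{sp}(K)$ other traces.

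Conversely, let $W$ cover $L^*$ and have at most $M\,\mathrm{sp}(K)$ other traces. The traces $a^*y_i$ show that each $y_i$ is a final successor of $a^*$ with $\mathrm{IN}(y_i)=1$, and that $\mathrm{OUT}_{\min}(a^*)=1$. If $\mathrm{OUT}_{\max}(a^*)\ge2$, all $N(N-1)$ words $a^*y_iy_j$ with $i\ne j$ would be traces of $W$, which is too many. So $a^*$ sends exactly one arc, to the second activity of the trace.

Fix a component. Keep only its activities, make its first activity the start, delete the arcs entering that activity, and lower $\mathrm{OUT}_{\max}$ to the out-degree where necessary. The resulting schema covers the component, and each of its traces, prefixed with $a^*$, is a trace of $W$. Summing over the components gives
$$|T(W)\setminus L^*|\ge M\,\mathrm{sp}(K)+\mathrm{sp}(L_\Phi).$$
Hence $\mathrm{sp}(L_\Phi)=0$, and $\Phi$ is true. □

*Proof of hardness in Theorem 2.* If $\alpha=0$, let $L^*=L_\Phi$. Otherwise, take $L^*$ from Lemma 6 with $\beta=\alpha/(1-\alpha)$.

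Put $D=|L^*|+m-1$. Add traces of length two, each on two new activities, until the log $L$ has $\lfloor D/\sigma\rfloor$ traces. At least $m-1$ traces are added. Since $D-1<\sigma|L|\le D$, completeness at least $\sigma$ means covering at least $D$ traces.

A schema has only one start. It therefore covers either traces of $L^*$ alone or at most one added trace. With $m$ schemata, the only way to reach $D$ is for one to cover all of $L^*$ and for each of the others to cover a different added trace. Exactly $D$ traces are then covered. The added traces can be generated by schemata with a single arc.

If $\alpha=0$, the schema covering $L_\Phi$ in any solution restricts to a tight schema for $L_\Phi$. Conversely, a schema generating $L_\Phi$ gives a solution. Theorem 3 finishes this case for both measures.

If $\alpha>0$, trace soundness at most $\alpha$ means having at most $\beta D$ traces outside $L$. Restricting to the activities of $L^*$ shows that this is achievable exactly when $\mathrm{sp}(L^*)\le\beta D$. Lemma 6 finishes the proof. □

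### 5.3 A Positive Tolerance on Instances

Theorem 2 treats $\alpha>0$ only for trace soundness. Instance soundness behaves differently, because one trace can witness exponentially many instances.

**Proposition 1.** *Let $L$ be a log over $n$ activities whose traces are repetition-free, have length at least two, and have a common first activity. Suppose that its longest trace has length $p+1$, where $p\ge8\log_2n+4$. Then one can construct in polynomial time two schemata with completeness 1 and instance soundness at most $2^{-p^2/8}$.*

*Proof.* In both schemata, every activity other than the start has $\mathrm{IN}=1$. In the first, all other activities are final, and the start sends between 1 and $p$ arcs to them. This schema covers $L$ and has at most $n^p$ instances.

For the second, write a longest trace as $a\,x_1\cdots x_p$. The start must send an arc to every $x_i$. Each of the first $\lfloor p/2\rfloor$ nodes $x_i$ sends arcs to any nonempty subset of the last $\lceil p/2\rceil$ nodes, which are final. This schema has
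$$(2^{\lceil p/2\rceil}-1)^{\lfloor p/2\rfloor}\ge2^{p(p-2)/4}$$
instances, all witnessed by the chosen trace. The instance soundness of the pair is at most $n^p2^{-p(p-2)/4}\le2^{-p^2/8}$. □

## 6 Conclusions

With local constraints read as degree bounds, deciding whether a log has a perfectly sound and complete model is $\Sigma_2^p$-complete for every fixed number of schemata. The difficulty is present before any clustering of traces takes place. Choosing the arcs of one schema accounts for the existential quantifier, and excluding unrecorded executions accounts for the universal one.

Two cases are not settled here. One is instance soundness with a fixed $\alpha>0$, outside the range of Proposition 1. The other is the restriction to the and/or/xor constraints of [5], since our construction uses numerical bounds as allowed in [4].

## References

1. H. Chen. Inverse NP problems. *Computational Complexity*, 17(1):94–118, 2008.
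2. H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.
3. G. Greco, A. Guzzo, F. Lupia, and L. Pontieri. Process discovery under precedence constraints. *ACM Transactions on Knowledge Discovery from Data*, 9(4), 2015.
4. G. Greco, A. Guzzo, L. Pontieri, and D. Saccà. Mining expressive process models by clustering workflow traces. Technical Report RT-ICAR-CS-03-13, ICAR-CNR. Conference version in *Proc. PAKDD*, 2004.
5. G. Greco, A. Guzzo, L. Pontieri, and D. Saccà. Discovering expressive process models by clustering log traces. *IEEE Transactions on Knowledge and Data Engineering*, 18(8):1010–1027, 2006.
6. L. S. Heath and A. K. Nema. The poset cover problem. *Open Journal of Discrete Mathematics*, 3(3):101–111, 2013.
7. D. Kavvadias and M. Sideri. The inverse satisfiability problem. *SIAM Journal on Computing*, 28(1):152–163, 1998.
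8. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.
9. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
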